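\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Implicit Bias of Steepest Descent from One Telescoping Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gunasekar, Lee, Soudry, and Srebro that steepest
descent on the exponential loss over separable data maximizes the margin in the
norm that defines the updates. We give a short, self-contained proof for every
norm, every initialization, and the original bound on the step-sizes. It rests
on one telescoping inequality, which bounds the length of a step by the
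decrease in $\log\cL+c\cL$, where $\cL$ is the loss and $c$ is a constant. The
same inequality gives an explicit rate and extends to the logistic and
cross-entropy losses.
\end{abstract}

\section{Introduction}

When many predictors fit the training data, the optimization algorithm decides
which one is learned. Linear classification of separable data is the basic
setting in which this implicit bias can be identified exactly. Gradient descent
approaches the maximum $\ell_2$ margin \citep{soudry}, and coordinate descent
with small steps approaches the maximum $\ell_1$ margin \citep{telgarsky}. The
central result of \citet[Theorem~5]{glss} covers both: on the exponential loss,
steepest descent with respect to any norm maximizes the margin in that norm.

Their proof, which builds on that of \citeauthor{telgarsky}, has four stages.
Fenchel duality gives a lower bound on the gradient. An argument by
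contradiction shows that the loss decreases, which is needed to control a
Taylor remainder. A summability lemma shows that the gradient and the loss
vanish. Finally, the margin and the norm are bounded by separate sums, and the
ratio of these sums is analyzed. \citet[Appendix~B.2]{nacson} obtain a rate by
essentially the same argument, and \citet{fan} follow a similar plan for
normalized updates on multiclass data. Other approaches treat different
settings. The primal-dual analysis of \citet{ji} is Euclidean, the regret
analysis of \citet{wang} scales the steps by the inverse loss, and
\citet{tsilivis} work in continuous time.

In continuous time the reason for the theorem is easy to see: $-\log\cL$ grows
by at least the maximum margin per unit of distance traveled. Can we argue as
directly with finite steps? Can we do so from the first iteration, without
first proving that anything converges?

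We can, once $\log\cL$ is replaced by $\log\cL+c\cL$. In Section~\ref{sec:exp}
we state the theorem, describe the inequality behind it, and compare the
argument with earlier ones. In Section~\ref{sec:log} we show that increasing
$c$ by one handles the logistic and cross-entropy losses. The complete proof of
the theorem is Appendix~\ref{app:main}, and it uses no result from the works
cited.

\section{Exponential Loss}\label{sec:exp}

Consider a dataset $\{(x_n,y_n)\}_{n=1}^N$ with $x_n\in\bR^d$ and
$y_n\in\{-1,1\}$, and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. The
loss, the unnormalized margin, and the maximum margin are
\[
\cL(w)=\sum_{n=1}^N e^{-y_n\ip{w}{x_n}},\qquad
m(w)=\min_n y_n\ip{w}{x_n},\qquad
\gamma=\max_{\|w\|\le1}m(w).
\]
The dataset is separable when $\gamma>0$. We write $B=\max_n\|x_n\|_\star$.
Since $e^{-m(w)}$ is one of the terms of $\cL(w)$, and $m$ is positively
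homogeneous, every $w$ satisfies
\begin{equation}\label{eq:trivial}
-\log\cL(w)\le m(w)\le\gamma\|w\|.
\end{equation}

\subsection{Steepest descent}

Steepest descent takes steps $w_{t+1}=w_t+\eta_t\Delta w_t$, where $\Delta w_t$
is any vector with
\begin{equation}\label{eq:sd}
\ip{\Delta w_t}{-\nabla\cL(w_t)}=\|\Delta w_t\|^2=\|\nabla\cL(w_t)\|_\star^2 .
\end{equation}
These vectors are the minimizers of
$v\mapsto\ip{\nabla\cL(w_t)}{v}+\frac12\|v\|^2$. The following is Theorem~5 of
\citet{glss}, together with an explicit bound that holds at every iteration.

\begin{theorem}\label{thm:main}
Fix a separable dataset, a norm $\|\cdot\|$, an initialization $w_0$, and
$\eta_+<\infty$. Let $w_t$ be steepest descent iterates with
$0\le\eta_t\le\min\{\eta_+,\frac{1}{B^2\cL(w_t)}\}$, and set
\[
C=\gamma\|w_0\|+\log\cL(w_0)+3\eta_+B^2\cL(w_0).
\]
Then for all $t\ge0$,
\begin{equation}\label{eq:additive}
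\gamma\|w_t\|-C\le m(w_t)\le\gamma\|w_t\|.
\end{equation}
If $\sum_t\eta_t=\infty$, then $\|w_t\|\to\infty$ and
\[
\lim_{t\to\infty}\min_n\frac{y_n\ip{w_t}{x_n}}{\|w_t\|}=\gamma .
\]
If in addition $m$ has a unique maximizer $w^\star$ over the unit ball, then
$w_t/\|w_t\|\to w^\star$.
\end{theorem}

The condition $\sum_t\eta_t=\infty$ is not printed in the original statement,
but the original proof uses it to pass from
$\sum_t\eta_t\|\nabla\cL(w_t)\|_\star^2<\infty$ to $\nabla\cL(w_t)\to0$.
Without it the statement is false.

\begin{example}
Let $d=N=1$, $x_1=y_1=1$, $\|\cdot\|=|\cdot|$, $w_0=-1$, and
$\eta_t=2^{-t}/12$. The iterates $w_{t+1}=w_t+\eta_te^{-w_t}$ increase, so
$\cL(w_t)<3$ and the upper bound on the step-sizes holds with $\eta_+=1$.
However, $w_t\le-1+3\sum_k\eta_k=-\frac12$. The normalized margin is always
$-1$, whereas $\gamma=1$.
\end{example}

\paragraph{Key inequality}
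Let $\varphi(L)=\log L+cL$ with $c=3\eta_+B^2$. We show that every step
satisfies
\begin{equation}\label{eq:key}
\gamma\,\|w_{t+1}-w_t\|\le\varphi\big(\cL(w_t)\big)-\varphi\big(\cL(w_{t+1})\big).
\end{equation}
In particular, $\gamma\|w_t\|+\log\cL(w_t)+c\cL(w_t)$ never increases. Its
first two terms are the gap between the two ends of eq.~\eqref{eq:trivial}, so
this gap stays below the initial value $C$ forever. The logarithm alone would
suffice in continuous time. The linear term pays for the discretization error
of each step as it occurs.

\paragraph{Connection to earlier proofs}
Of the four stages of the original proof, only the bound
$\|\nabla\cL\|_\star\ge\gamma\cL$ remains. We obtain it by pairing the gradient
with a separator, as in the perceptron analysis of \citet{novikoff} and in
\citet{fan}. There is no separate proof that the loss decreases, because we
never evaluate a Hessian at an intermediate point. We use instead the standard
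scalar bound $e^{-z}\le1-z+\frac34z^2$ for $|z|\le1$, whose constant is small
enough to allow $\eta_t=1/(B^2\cL(w_t))$. There is no summability lemma and no
ratio of sums, because eq.~\eqref{eq:key} leaves no error term. We do not need
to show beforehand that the gradient or the loss tends to zero.

Several other ideas are borrowed. Bounding the length of a descent path by a
concave function of the objective is {\L}ojasiewicz's method; see \citet{absil}
for its discrete form. It is normally used to show that a path is finite. Here
the path is infinite, and the method gives its exact rate of growth.
\citet{vaswani} treat $\|\nabla\cL\|_\star\ge\gamma\cL$ as a {\L}ojasiewicz
inequality and combine it with a local quadratic bound to get rates for the
loss. \citet{glss} already bound the total of the second order errors by the
total decrease in the loss. Comparing the log-loss with a multiple of the norm
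goes back to the analysis of boosting by \citet{schapire}, and \citet{lyu}
modify a smoothed margin so that it is monotone in the late phase of discrete
gradient descent. Our contribution is the choice of $\varphi$ in
eq.~\eqref{eq:key} and the short proof that results.

\subsection{Rate of convergence}

The proof of Theorem~\ref{thm:main} also shows how fast the path grows, and
hence how fast the margin converges.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let
$\Lambda_t=\log\big(1+\gamma^2\sum_{k<t}\eta_k\big)$. Whenever $\Lambda_t>C$,
we have $w_t\neq0$ and
\[
\frac{m(w_t)}{\|w_t\|}\ge\gamma\Big(1-\frac{C}{\Lambda_t}\Big).
\]
\end{corollary}

For example, take $w_0=0$ and $\eta_t=\eta_+=1/(B^2N)$. These step-sizes are
admissible by induction, since eq.~\eqref{eq:key} shows that the loss does not
increase. Then $C=\log N+3$ in every norm. This is an explicit form of the
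$O(1/\log t)$ rate of \citet{nacson}. In the Euclidean case, a bound of the
form \eqref{eq:additive} with a comparable constant appears in
\citet[Section~4.1]{ji}.

\section{Logistic and Cross-Entropy Losses}\label{sec:log}

\citet{glss} remark that their results should carry over to losses with
exponential tails. Does the short proof carry over as well? For the two most
common such losses it does, because the linear term of $\varphi$ also absorbs
their deviation from the exponential loss.

Associate with each example $n$ a finite nonempty family of vectors $x_{n,j}$,
and let
\begin{equation}\label{eq:ce}
\cL(w)=\sum_{n=1}^N\ell_n(w),\qquad
\ell_n(w)=\log\Big(1+\sum_je^{-\ip{w}{x_{n,j}}}\Big).
\end{equation}
The logistic loss has the single vector $y_nx_n$ for each $n$. The multiclass
cross-entropy loss has a matrix parameter $w$ and
$x_{n,j}=(e_{y_n}-e_j)x_n^\top$ for the classes $j\ne y_n$, where the $e_j$ are
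the standard basis vectors. We now set $m(w)=\min_{n,j}\ip{w}{x_{n,j}}$ and
$B=\max_{n,j}\|x_{n,j}\|_\star$, and define $\gamma$ from $m$ as before.

\begin{theorem}\label{thm:ce}
If $\gamma>0$, then Theorem~\ref{thm:main} holds for the loss in
eq.~\eqref{eq:ce}, with $C$ replaced by $C+\cL(w_0)$.
\end{theorem}

The proof, in Appendix~\ref{app:ce}, uses the bound on the change in logistic
loss from \citet{collins} and the same proxy for the loss as \citet{fan}. The
latter prove margin maximization for normalized updates with decaying
step-sizes, while Theorem~\ref{thm:ce} concerns the unnormalized updates in
eq.~\eqref{eq:sd}.

\section{Summary}

We derived the maximum margin theorem for steepest descent from one inequality
about a single step. Summed along the path, it shows that the negative
log-loss, the margin, and $\gamma$ times the norm all stay within a constant of
$\gamma$ times the distance traveled. The theorem follows because that distance
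is infinite.

The constant is finite because the step-sizes are bounded by $\eta_+$. The
argument as given therefore does not yield the faster rates known for
step-sizes that grow as the loss vanishes \citep{nacson,ji,wang}. It would be
interesting to find equally short proofs of those rates.

\clearpage
\appendix

\section{Steepest descent for the exponential loss}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $x_n$ by $y_nx_n$, so that all labels are $1$. Write $\cL_t=\cL(w_t)$,
$g_t=\|\nabla\cL(w_t)\|_\star$, and $s_t=\|w_{t+1}-w_t\|=\eta_tg_t$. Recall
that $\varphi(L)=\log L+cL$ with $c=3\eta_+B^2$.

\medskip\noindent\textbf{Step 1: Bound the length of one step.}
Fix $t$ and let $r_n=e^{-\ip{w_t}{x_n}}$, so that $\sum_nr_n=\cL_t$ and
$\sum_nr_nx_n=-\nabla\cL(w_t)$. If $u$ maximizes $m$ over the unit ball, then
\begin{equation}\label{eq:grad}
\gamma\cL_t\le\sum_nr_n\ip{u}{x_n}\le g_t\le B\cL_t .
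\end{equation}
Let $a=\eta_tB^2\cL_t$ and $z_n=\ip{w_{t+1}-w_t}{x_n}$. Then
$|z_n|\le Bs_t\le a\le1$, so the exponential series gives
$e^{-z_n}\le1-z_n+(e-2)z_n^2\le1-z_n+\frac34z_n^2$. Also
$\sum_nr_nz_n=s_tg_t$ by eq.~\eqref{eq:sd}, and
$\sum_nr_nz_n^2\le B^2s_t^2\cL_t=a\,s_tg_t$. Hence
\begin{equation}\label{eq:descent}
\cL_t-\cL_{t+1}=\sum_nr_n(1-e^{-z_n})
\ge\Big(1-\frac{3a}{4}\Big)s_tg_t
\overset{(i)}{\ge}\frac{s_tg_t}{1+3a}
\overset{(ii)}{\ge}\frac{\gamma s_t\cL_t}{1+c\cL_t}
=\frac{\gamma s_t}{\varphi'(\cL_t)},
\end{equation}
where $(i)$ holds because $(1-\frac34a)(1+3a)=1+\frac94a(1-a)\ge1$, and $(ii)$
uses eq.~\eqref{eq:grad} and $3a\le c\cL_t$. Since $\varphi$ is concave, we
obtain eq.~\eqref{eq:key}:
\[
\gamma s_t\le\varphi'(\cL_t)(\cL_t-\cL_{t+1})\le\varphi(\cL_t)-\varphi(\cL_{t+1}).
\]

\noindent\textbf{Step 2: Sum along the path.}
Let $R_t=\|w_0\|+\sum_{k<t}s_k\ge\|w_t\|$. Summing eq.~\eqref{eq:key} gives
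$\gamma R_t\le C-\varphi(\cL_t)\le C-\log\cL_t$. Together with
eq.~\eqref{eq:trivial},
\begin{equation}\label{eq:chain}
\gamma R_t-C\;\le\;-\log\cL_t\;\le\;m(w_t)\;\le\;\gamma\|w_t\|\;\le\;\gamma R_t ,
\end{equation}
which implies eq.~\eqref{eq:additive}.

\medskip\noindent\textbf{Step 3: The path is infinite.}
Let $\sum_t\eta_t=\infty$. If $R_t\le R$ for all $t$, then
eqs.~\eqref{eq:grad} and \eqref{eq:chain} give
$s_t\ge\eta_t\gamma\cL_t\ge\eta_t\gamma e^{-\gamma R}$, so $\sum_ts_t=\infty$,
a contradiction. Thus the nondecreasing sequence $R_t$ tends to infinity, and
by eq.~\eqref{eq:chain} so does $\|w_t\|$. Dividing eq.~\eqref{eq:additive} by
$\|w_t\|$ gives $m(w_t/\|w_t\|)\to\gamma$. By continuity, every accumulation
point of $w_t/\|w_t\|$ maximizes $m$ over the unit ball. The ball is compact,
so if the maximizer is unique, then $w_t/\|w_t\|$ converges to it.
\end{proof}

\section{Rate of convergence}\label{app:rate}

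\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Eqs.~\eqref{eq:grad} and \eqref{eq:chain} give
$s_t\ge\eta_t\gamma e^{-\gamma R_t}$, and therefore
\[
e^{\gamma R_{t+1}}\ge e^{\gamma R_t}(1+\gamma s_t)\ge e^{\gamma R_t}+\gamma^2\eta_t .
\]
Summing and using $R_0\ge0$, we get $\gamma R_t\ge\Lambda_t$. Note that $C\ge0$
by eq.~\eqref{eq:trivial}. If $\Lambda_t>C$, then eq.~\eqref{eq:chain} gives
$m(w_t)\ge\gamma R_t-C>0$. Hence $0<\|w_t\|\le R_t$, and
\[
\frac{m(w_t)}{\|w_t\|}\ge\frac{\gamma R_t-C}{R_t}
\ge\gamma\Big(1-\frac{C}{\Lambda_t}\Big).\qedhere
\]
\end{proof}

\section{Logistic and cross-entropy losses}\label{app:ce}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
We keep the notation $\cL_t,g_t,s_t,R_t,c$ of Appendix~\ref{app:main}, and let
$\tilde\varphi(L)=\log L+(1+c)L$.

\medskip\noindent\textbf{Step 1: Bound the length of one step.}
Fix $t$ and define
\[
r_{n,j}=e^{-\ip{w_t}{x_{n,j}}-\ell_n(w_t)},\qquad
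z_{n,j}=\ip{w_{t+1}-w_t}{x_{n,j}},\qquad
G_t=\sum_{n,j}r_{n,j}.
\]
Then $-\nabla\cL(w_t)=\sum_{n,j}r_{n,j}x_{n,j}$, so
$\gamma G_t\le g_t\le BG_t$ as in eq.~\eqref{eq:grad}. Since
$\sum_jr_{n,j}=1-e^{-\ell_n(w_t)}$, and
$\frac{\ell}{1+\ell}\le1-e^{-\ell}\le\ell$ for $\ell\ge0$, we have
\begin{equation}\label{eq:proxy}
\frac{\cL_t}{1+\cL_t}\le\sum_n\frac{\ell_n(w_t)}{1+\ell_n(w_t)}\le G_t\le\cL_t .
\end{equation}
Moreover, $-\log(1-v)\ge v$ for $v<1$ gives
\[
\ell_n(w_t)-\ell_n(w_{t+1})
=-\log\Big(1-\sum_jr_{n,j}(1-e^{-z_{n,j}})\Big)
\ge\sum_jr_{n,j}(1-e^{-z_{n,j}}).
\]
Let $a=\eta_tB^2G_t$, which is at most $1$ by eq.~\eqref{eq:proxy}. As before,
$|z_{n,j}|\le Bs_t\le a$, $\sum_{n,j}r_{n,j}z_{n,j}=s_tg_t$, and
$\sum_{n,j}r_{n,j}z_{n,j}^2\le a\,s_tg_t$. Summing the last display over $n$
and estimating as in eq.~\eqref{eq:descent},
\[
\cL_t-\cL_{t+1}\ge\frac{s_tg_t}{1+3a}
\ge\frac{\gamma s_t}{1/G_t+c}
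\ge\frac{\gamma s_t}{1/\cL_t+1+c}
=\frac{\gamma s_t}{\tilde\varphi'(\cL_t)},
\]
where the third inequality is eq.~\eqref{eq:proxy}. By concavity,
$\gamma s_t\le\tilde\varphi(\cL_t)-\tilde\varphi(\cL_{t+1})$.

\medskip\noindent\textbf{Step 2: Sum along the path.}
From $\log(1+e^{-m(w_t)})\le\cL_t$ we get
$e^{-m(w_t)}\le e^{\cL_t}-1\le\cL_te^{\cL_t}$. Summing the bound of Step~1
therefore gives
\[
\gamma R_t-(C+\cL_0)\;\le\;-\log\cL_t-\cL_t\;\le\;m(w_t)\;\le\;\gamma\|w_t\|\;\le\;\gamma R_t ,
\]
which implies eq.~\eqref{eq:additive} with $C+\cL_0$ in place of $C$.

\medskip\noindent\textbf{Step 3: The path is infinite.}
Let $\sum_t\eta_t=\infty$. If $R_t\le R$ for all $t$, then
$\cL_te^{\cL_t}\ge e^{-\gamma R}$. So $\cL_t$ is bounded away from zero, and by
eq.~\eqref{eq:proxy} so is $G_t$. Then
$\sum_ts_t\ge\gamma\sum_t\eta_tG_t=\infty$, a contradiction. Thus
$R_t\to\infty$ and $\|w_t\|\to\infty$. The limits of the margin and the
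direction follow as in Step~3 of Appendix~\ref{app:main}.
\end{proof}

\end{document}
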